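# When is the codifference a covariance? Infinite divisibility and imaginary jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric codifference has been proposed as a substitute for the covariance for distributions with a positive characteristic function. We ask when its matrices are positive semidefinite. For a random vector with an exponential moment this happens exactly when it obeys a Lévy–Khintchine formula in which purely imaginary jumps are allowed. If the moment generating function is finite on a convex body $K$, the imaginary jumps lie in $\frac{\pi}{2}K^\circ$, and every symmetric Lévy measure on this set occurs. Consequently, when all exponential moments exist, positivity of the codifference is equivalent to infinite divisibility, and half of the usual cumulant test for the latter is redundant. The equivalence also holds for all Gaussian mixtures. Finally, we show that in every dimension $d\ge2$ the formula can fail for distributions which have all moments but no exponential one.

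## 1 Introduction to the positivity problem

Most uses of the covariance depend on its matrices being positive semidefinite. This property gives the Cauchy–Schwarz inequality, principal components and spectral measures. It is therefore worth knowing when a replacement for the covariance has it too.

The codifference is such a replacement, originally designed for stable variables [2]. Ślęzak [1] extended it to distributions with a positive characteristic function $\varphi=e^{-\psi}$ and introduced a symmetric variant. For a random vector $V$ in $\mathbb R^d$ this variant is described by the *codifference operator*

$$T_V(a,b)=\tfrac12\big(\psi(a+b)-\psi(a-b)\big).\tag{1.1}$$

It equals the covariance for Gaussian vectors and is positive on the diagonal. We ask for which $V$ it is positive semidefinite. For the classical, asymmetric codifference the answer is immediate from Schoenberg's theorem [3]. For the symmetric one it turns out to depend on the tails of $V$.

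Kernels of the form (1.1) have been studied in other contexts. Buja, Logan, Reeds and Shepp [4] treated powers of norms. Lifshits, Schilling and Tyurin [5] proved positivity for every real continuous negative definite $\psi$, which covers infinitely divisible $V$, and asked about the converse. For the related kernel $f(a+b)+f(a-b)$ on the line, Krein [6] obtained a representation by cosines and hyperbolic cosines. It has been extended to functions even in each coordinate, under a growth condition [7, Ch. II], and to radial functions [8].

These results do not say whether hyperbolic cosines can appear when $e^{-\psi}$ is a characteristic function. We show that they can, and determine exactly which ones are compatible with given exponential moments (Props. 4 and 5). This yields criteria for infinite divisibility (Props. 6 and 7) and settles the question for Gaussian mixtures (Prop. 8). We then show that no representation of Krein's type holds in general for $d\ge2$, and find the critical growth exponent (Prop. 10).

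Three older ideas enter the proofs. The restriction on imaginary jumps uses the ridge property of analytic characteristic functions, as do theorems of Marcinkiewicz type [9]. The examples use a variant of the Ruzsa–Székely theorem on making a signed density positive by convolution [10, 11]. The counterexample starts from a non-negative polynomial which is not a sum of squares, as in the multidimensional moment problem [12, 13].

## 2 Overview of covariance-like codifference

Throughout, $V$ has a strictly positive characteristic function $\varphi$, so it is symmetric, and $\psi=-\ln\varphi$. This covers the domain $\mathcal D$ of [1], which also asks for a density. All the examples we construct belong to $\mathcal D$.

By an *exponent* we mean any continuous even function $\psi\colon\mathbb R^d\to\mathbb R$ with $\psi(0)=0$, and we write $T_\psi$ for its kernel (1.1). The product $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\mathbb C^d$. Constants $c,C>0$ may change from line to line.

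**Definition 1** (Covariance-like codifference). An exponent $\psi$ is *covariance-like* if
$$\sum_{j,k}c_jc_kT_\psi(a_j,a_k)\ge0$$
for all finite families $a_j\in\mathbb R^d$, $c_j\in\mathbb R$. A vector $V$ is covariance-like if its exponent is.

In the notation of [1], $s^\theta(\langle a,V\rangle,\langle b,V\rangle)=\theta^{-2}T_V(\theta a,\theta b)$. So the definition says that every linear image of $V$ has a positive semidefinite matrix of symmetric codifferences. The value of $\theta\neq0$ is irrelevant.

**Remark 1** (The classical codifference). The kernel of the classical codifference is $\psi(a)+\psi(b)-\psi(a-b)$. By Schoenberg's theorem it is positive semidefinite exactly when $V$ is infinitely divisible.

**Example 1** (Failure for a $2\times2$ matrix). Let $[X,Y]$ be the equal mixture of $\mathcal N(0,I+wvv^{T})$ over $v=(1,0),(0,1),(1,1)$. As $w\to\infty$,
$$s(X,X)=s(Y,Y)\to1+\tfrac12\ln3,\qquad s(X,Y)=\frac12\ln\frac{1+2e^{-w/2}}{2e^{-w/2}+e^{-2w}}\to\infty .$$
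In particular, the bound $|s(X,Y)|\le\max\{s(X,X),s(Y,Y)\}$ of [1, Prop. 5c] needs an additional assumption. Its proof takes conditional distributions to remain in $\mathcal D$, which they need not do. For covariance-like vectors the bound follows from the Cauchy–Schwarz inequality.

### 2.1 Imaginary jumps

A jump $x$ contributes $1-\cos\langle t,x\rangle$ to a Lévy–Khintchine exponent. Substituting $x=iy$ and changing the sign gives a second kind of term.

**Definition 2** (Extended Lévy–Khintchine formula). An exponent is *representable* if

$$\psi(t)=\tfrac12\langle t,\Sigma t\rangle+\int\big(1-\cos\langle t,x\rangle\big)\,\nu(dx)+\int\big(\cosh\langle t,y\rangle-1\big)\,\mu(dy).\tag{2.1}$$

Here $\Sigma$ is positive semidefinite, and $\nu,\mu$ are symmetric positive measures on $\mathbb R^d\setminus\{0\}$ such that $\int\min(1,|x|^2)\,d\nu<\infty$ and $\int|y|^2e^{r|y|}d\mu<\infty$ for all $r$. We call $\mu$ the measure of *imaginary jumps*. The last integral in (2.1) is an entire function of $t$, denoted $G_\mu$.

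**Proposition 1** (Basic properties). *Let $\psi$ be representable.*

*a) It is covariance-like.*

*b) If $\psi(\tau\xi)=O(e^{c\tau})$ as $\tau\to\infty$, then $|\langle\xi,y\rangle|\le c$ on $\operatorname{supp}\mu$.*

*c) If $\mu$ has bounded support, the triple $(\Sigma,\nu,\mu)$ is unique.*

*Proof.* For a), the addition formulas give
$$T_\psi(a,b)=\langle a,\Sigma b\rangle+\int\sin\langle a,x\rangle\sin\langle b,x\rangle\,d\nu+\int\sinh\langle a,y\rangle\sinh\langle b,y\rangle\,d\mu .$$

For b), all three terms of (2.1) are non-negative. A set of positive $\mu$-measure on which $|\langle\xi,y\rangle|\ge c'>c$ would contribute at least a multiple of $\cosh(c'\tau)-1$.

For c), point b) shows that the measure $\mu'$ in any other representation also has bounded support. For $v\in\mathbb R^d$ the function $\zeta^{-2}(G_\mu-G_{\mu'})(\zeta v)$ is entire of exponential type. It is bounded on $\mathbb R$, because ordinary Lévy–Khintchine exponents grow at most quadratically. It tends to zero along $i\mathbb R$ by dominated convergence. The Phragmén–Lindelöf principle in each quadrant and Liouville's theorem show that it vanishes.

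Thus $G_\mu=G_{\mu'}$. Uniqueness in the ordinary Lévy–Khintchine formula, applied to $-G_\mu(it)$ and to $\psi-G_\mu$, finishes the proof. ∎

In particular, a vector with a representable exponent is infinitely divisible exactly when $\mu=0$.

**Example 2** (A distribution with imaginary jumps). Let $\varphi(t)=\exp(1-|t|-\cosh t)$. For $t>0$,
$$\varphi''/\varphi=(1+\sinh t)^2-\cosh t\ge\cosh^2t-\cosh t\ge0,$$
so $\varphi$ is a characteristic function by Pólya's criterion. Its codifference
$$T(a,b)=\operatorname{sgn}(ab)\min\{|a|,|b|\}+\sinh a\,\sinh b$$
is positive semidefinite, but the distribution is not infinitely divisible.

### 2.2 Existence of the representation

**Proposition 2** (Sufficient conditions). *A covariance-like exponent is representable in each of the following cases:*

*a) $d=1$ and $\psi\in C^2$;*

*b) $d$ is arbitrary and $\psi(t)\le Ce^{c|t|^2}$ for some $c,C$.*

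*Proof.* We use Krein's theorem [6], [7, Ch. II]. It states that if $f$ is continuous and even on $\mathbb R$ and $f(a+b)+f(a-b)$ is positive semidefinite, then
$$f(t)=\int\cos(tx)\,\sigma_1(dx)+\int\cosh(ty)\,\sigma_2(dy)$$
for some finite positive symmetric measures $\sigma_1,\sigma_2$.

In case a), the kernel $\partial_a\partial_bT_\psi=\frac12(\psi''(a+b)+\psi''(a-b))$ is a limit of positive semidefinite difference quotients. Apply the theorem to $\psi''$ and integrate twice. Away from zero this gives $\nu=x^{-2}\sigma_1$ and $\mu=y^{-2}\sigma_2$, and the atoms at zero give $\Sigma$.

Case b) is proved in Appendix A. ∎

**Remark 2** (The question of Lifshits, Schilling and Tyurin). In [5, Remark 2.4] it is asked whether every covariance-like exponent is negative definite. The function $\cosh t-1$ shows that it is not, and Example 2 shows this even when $e^{-\psi}$ is a characteristic function. By Props. 2b) and 1b), a covariance-like exponent is negative definite exactly when $\psi(t)=O(e^{\varepsilon|t|})$ for every $\varepsilon>0$.

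## 3 Codifference for exponential tails

We now use the fact that $e^{-\psi}$ is a characteristic function. Put
$$K_V=\{\xi\in\mathbb R^d:\ \mathbb E\,e^{\langle\xi,V\rangle}<\infty\}.$$
This set is convex and symmetric. The polar of such a set $K$ is $K^\circ=\{y:|\langle\xi,y\rangle|\le1\text{ for all }\xi\in K\}$.

### 3.1 The size of imaginary jumps

The key observation is that for covariance-like vectors an exponential moment limits how fast $\varphi$ can decay.

**Proposition 3** (Tails control the exponent). *If $V$ is covariance-like and $\xi\in K_V$, then*

$$\psi(\tau\xi)\le\Big(\cosh\frac{\pi\tau}{2}-1\Big)\ln\mathbb E\,e^{\langle\xi,V\rangle},\qquad\tau\in\mathbb R.\tag{3.1}$$

*Proof.* Let $X=\langle\xi,V\rangle$ and $M=\mathbb Ee^X=\mathbb E\cosh X$. The function $\varphi_X$ is holomorphic in the strip $S=\{|\operatorname{Im}\zeta|<1\}$, where
$$|\varphi_X(\zeta)|\le\mathbb E\cosh(X\operatorname{Im}\zeta)\le M.$$

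The variable $X$ is covariance-like and has finite variance. By Prop. 2a) there is an entire function $G$ for which $\varphi_Xe^{G}$ is an infinitely divisible characteristic function. An infinitely divisible characteristic function which extends holomorphically to a horizontal strip around $\mathbb R$ has no zeros there [9, Chs. 7–8]. Hence $\varphi_X$ has no zeros in $S$, and $\psi_X$ extends to an even holomorphic function on $S$. The function
$$U=\ln M+\operatorname{Re}\psi_X$$
is harmonic and non-negative, and $U(0)=\ln M$.

The odd map $w=\tanh(\pi\zeta/4)$ takes $S$ conformally onto the unit disc. Since $\psi_X$ is even, it is a holomorphic function of $w^2$. Harnack's inequality in the variable $w^2$ gives, for real $\zeta=\tau$,
$$U(\tau)\le\frac{1+w^2}{1-w^2}\,U(0)=\cosh\frac{\pi\tau}2\,\ln M .$$
This is (3.1). ∎

The next two propositions are the main result.

**Proposition 4** (Characterisation). *Let $\mathbb Ee^{\varepsilon|V|}<\infty$ for some $\varepsilon>0$. Then $V$ is covariance-like if and only if its exponent has the form (2.1). In that case the triple $(\Sigma,\nu,\mu)$ is unique and*

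$$\operatorname{supp}\mu\subset\frac\pi2\,K_V^\circ.\tag{3.2}$$

*Proof.* Sufficiency is Prop. 1a). Conversely, let $V$ be covariance-like. Applying (3.1) to all $\xi$ with $|\xi|=\varepsilon$ gives
$$\psi(t)\le\cosh\frac{\pi|t|}{2\varepsilon}\,\ln\mathbb Ee^{\varepsilon|V|}.$$
So $\psi$ is representable by Prop. 2b). For each $\xi\in K_V$, inequality (3.1) and Prop. 1b) give $|\langle\xi,y\rangle|\le\pi/2$ on $\operatorname{supp}\mu$. This proves (3.2). The support is therefore bounded, and Prop. 1c) gives uniqueness. ∎

There is no other restriction on $\mu$. It may have arbitrarily large mass, even on the boundary of the set in (3.2).

**Proposition 5** (All admissible imaginary jumps occur). *Let $K$ be a compact, convex, symmetric set with non-empty interior. Let $\mu$ be a symmetric measure on $\frac\pi2K^\circ\setminus\{0\}$ with $\int|y|^2d\mu<\infty$. Then there is a covariance-like $V\in\mathcal D$ with $K_V=K$ whose measure of imaginary jumps is $\mu$. Its characteristic function can be chosen log-concave.*

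*Proof.* Put $\Phi(\zeta)=\exp(-\frac12\langle\zeta,\zeta\rangle-G_\mu(\zeta))$. For $\xi\in K$ we have $\cos\langle\xi,y\rangle\ge0$ on $\operatorname{supp}\mu$. Hence, for real $t$,
$$\operatorname{Re}G_\mu(t-i\xi)=\int\big(\cosh\langle t,y\rangle\cos\langle\xi,y\rangle-1\big)d\mu\ge\int\big(\cos\langle\xi,y\rangle-1\big)d\mu\ge-C.$$
Each derivative of $G_\mu(t-i\xi)$ grows at most exponentially in $t$, uniformly over $\xi\in K$. Because of the Gaussian factor, the functions $\Phi(\cdot-i\xi)$, $\xi\in K$, form a bounded family in the Schwartz space.

Let $g$ be the real even function with Fourier transform $\Phi$. Shifting the contour shows that $g(x)e^{\langle\xi,x\rangle}$ has Fourier transform $\Phi(\cdot-i\xi)$. Therefore $\sup_{\xi\in K}|g(x)|e^{\langle\xi,x\rangle}$ decays faster than any power, and
$$\int g(x)e^{\langle\xi,x\rangle}dx=\Phi(-i\xi)>0,\qquad\xi\in K.$$

The function $g$ may take negative values. Prop. 11 in Appendix B provides an even integrable $n\ge0$ such that
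$$\Phi(t)\exp\Big(-\int(1-\cos\langle t,x\rangle)\,n(x)\,dx\Big)$$
is the characteristic function of a vector with a density and with $K_V=K$. Its triple is $(I,n\,dx,\mu)$.

Finally, $n$ has finite second moments, so the real jumps contribute a bounded Hessian to $\psi$. Adding a large independent Gaussian vector makes $\psi$ convex and changes neither $\mu$ nor $K_V$. ∎

Thus the unimodality of $\varphi$ recommended in [1] does not exclude imaginary jumps.

### 3.2 Infinite divisibility

**Proposition 6** (When positivity means infinite divisibility). *Assume one of the following:*

*a) $\mathbb Ee^{r|V|}<\infty$ for all $r$;*

*b) $\psi(t)=O(e^{\varepsilon|t|})$ for all $\varepsilon>0$;*

*c) all one-dimensional projections of $V$ are infinitely divisible.*

*Then $V$ is covariance-like if and only if it is infinitely divisible.*

*Proof.* Only one implication needs proof. In case a), $K_V^\circ=\{0\}$, so $\mu=0$ by Prop. 4. Case b) follows from Props. 2b) and 1b). In case c), the inequality $1-\cos kx\le k^2(1-\cos x)$ gives $\psi(kt)\le k^2\psi(t)$ for $k\in\mathbb N$. Hence $\psi(t)\le(1+|t|)^2\max_{|v|\le1}\psi(v)$, and b) applies. ∎

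By Prop. 5, no single value of $r$ is enough in a). Condition c) by itself does not imply infinite divisibility [14].

Case a) can be restated in terms of the joint cumulants $\kappa_\alpha$, $\alpha\in\mathbb N_0^d$.

**Proposition 7** (A cumulant test). *Let $V$ have a positive characteristic function and all exponential moments. Then $V$ is infinitely divisible if and only if the matrix $(\kappa_{\alpha+\beta})$, indexed by multi-indices of odd length, is positive semidefinite. For $d=1$ this is the Hankel matrix $(\kappa_{2j+2k+2})_{j,k\ge0}$.*

*Proof.* The kernel $T_V$ is real-analytic everywhere, and near the origin
$$T_V(a,b)=\sum_{|\alpha|,|\beta|\text{ odd}}(-1)^{\frac{|\alpha|-1}2}(-1)^{\frac{|\beta|-1}2}\kappa_{\alpha+\beta}\frac{a^\alpha b^\beta}{\alpha!\,\beta!}.$$
Regard $T_V$ as a quadratic form on finite combinations of the functionals $f\mapsto\partial^\alpha f(a)$. Let $(P_r)$ be the statement that this form is non-negative when all points satisfy $|a|\le r$. The cumulant condition is $(P_0)$. By taking difference quotients, it holds whenever $T_V$ is positive semidefinite near the origin.

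For the converse we use a standard continuation argument. Fix $N$. By compactness there is $\delta>0$ such that the Taylor series of $T_V$ at any $(a,b)$ with $|a|,|b|\le N$ converges on the polydisc of radius $2\delta$.

Assume $(P_r)$ for some $r\le N$. Given finitely many functionals at points of the ball of radius $r+\delta$, replace each by its Taylor polynomial of order $m$ at a point of the ball of radius $r$ within distance $\delta$. The resulting values of the form are non-negative and converge to the original value as $m\to\infty$. This proves $(P_{r+\delta})$.

So $(P_0)$ implies $(P_N)$ for every $N$. Hence $V$ is covariance-like, and Prop. 6a) applies. ∎

**Remark 3** (The redundant half). For $d=1$, Kolmogorov's canonical formula leads to the usual test, positivity of $(\kappa_{j+k+2})_{j,k\ge0}$. For symmetric variables this matrix splits into the blocks $(\kappa_{2j+2k+2})$ and $(\kappa_{2j+2k+4})$. Under the assumptions of Prop. 7, positivity of the first forces positivity of the second.

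This is not an algebraic fact, and it needs $\varphi>0$. For a random sign, $\ln\cosh\xi=\int(1-\cos\xi y)\,\rho(dy)$, where $\rho$ is the Lévy measure of the hyperbolic secant distribution. So $\kappa_{2j+2}=\int(-y^2)^jy^2\,d\rho$ and the first block is positive semidefinite, although $\kappa_4=-2$.

## 4 Codifference for mixture models

As shown in [1], the exponent of a mixture is governed at large arguments by its least dispersed component. This rules out imaginary jumps regardless of the tails.

**Proposition 8** (Covariance-like mixtures). *Let $V$ be conditionally $\mathcal N(0,\Gamma)$ given a random covariance matrix $\Gamma$.*

*a) $V$ is covariance-like if and only if it is infinitely divisible. The same holds for any mixture of distributions from $\mathcal D$ in which an infinitely divisible component has positive weight.*

*b) If $\Gamma$ is bounded and not deterministic, then every neighbourhood of $0$ contains points $a_1,\dots,a_m$ for which the matrix $(T_V(a_j,a_k))$ has a negative eigenvalue.*

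*Proof.* For a), choose $A$ with $p=\mathrm P(\|\Gamma\|\le A)>0$. Then $\varphi(t)\ge pe^{-A|t|^2/2}$. In the second case $\varphi\ge p\varphi_1$ with $\varphi_1$ infinitely divisible. Either way $\psi(t)=O(1+|t|^2)$, and Prop. 6b) applies.

For b), let $\|\Gamma\|\le A$ and suppose that $T_V$ is positive semidefinite near $0$. The proof of Prop. 7 shows that $V$ is infinitely divisible. Then
$$\int(\cosh\langle\xi,x\rangle-1)\,\nu(dx)\le\ln\mathbb Ee^{\langle\xi,V\rangle}\le A|\xi|^2/2$$
for all $\xi$, which forces $\nu=0$. So $V$ is Gaussian. The fourth cumulant of $\langle\xi,V\rangle$ equals $3\operatorname{var}\langle\xi,\Gamma\xi\rangle$, and it must vanish for every $\xi$. Hence $\Gamma$ is deterministic, a contradiction. ∎

**Example 3.** The variance gamma model of [1] is infinitely divisible, so its codifference is a covariance. In contrast, no finite mixture of two or more different centred Gaussian distributions is covariance-like, however close the components are.

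## 5 Codifference for heavy tails

On the line, finite variance is enough for a covariance-like variable to satisfy (2.1), by Prop. 2a). We show that in the plane even finiteness of all moments is not enough. The construction rests on the following estimate.

**Proposition 9** (Taylor coefficients from values on the axes). *Let $1<\gamma<2$. For an entire function $f$ of exponential type put*
$$\|f\|_\gamma^2=\int_{\mathbb R\cup i\mathbb R}|f(\zeta)|^2e^{-|\zeta|^\gamma}|d\zeta| .$$
*Then $|f^{(k)}(0)|\le C_{k,\gamma}\|f\|_\gamma$, with a constant independent of $f$ and of its type.*

*Proof.* In the closed first quadrant let
$$W(\zeta)=\exp\Big(-\frac{(e^{-i\pi/4}\zeta)^\gamma}{\cos(\pi\gamma/4)}\Big).$$
There $|W(\zeta)|\le e^{-|\zeta|^\gamma}$, and $|W|$ is bounded below on the unit arc. Since $\gamma>1$, Cauchy's formula applies to $fW$ on the whole quadrant. Together with the Cauchy–Schwarz inequality it gives
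$$|f(\zeta)|\le\frac{C\|f\|_\gamma}{\operatorname{dist}(\zeta,\mathbb R\cup i\mathbb R)},\qquad|\zeta|=1.$$
By rotation this holds in all four quadrants.

On the unit circle $|\zeta^4-1|\le4\operatorname{dist}(\zeta,\mathbb R\cup i\mathbb R)$. So $|(\zeta^4-1)f(\zeta)|\le C\|f\|_\gamma$ on the circle, and hence in the disc. Cauchy's estimates on $|\zeta|=1/2$ finish the proof. ∎

**Proposition 10** (Failure of the representation). *For every $d\ge2$ and $\beta>2$ there is a covariance-like $V\in\mathcal D$ in $\mathbb R^d$, with all moments finite, whose exponent satisfies $\psi(t)\le Ce^{C|t|^\beta}$ and is not representable.*

*Proof.* It suffices to treat $d=2$. For larger $d$ we append independent Gaussian coordinates, since the restriction of a representable exponent to a subspace is representable.

*Step 1: a functional which is positive on odd squares.* We use Robinson's polynomial [15]
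$$\mathcal R(u_1,u_2)=u_1^6+u_2^6+1-(u_1^4u_2^2+u_1^2u_2^4+u_1^4+u_2^4+u_1^2+u_2^2)+3u_1^2u_2^2 .$$
It is non-negative by Schur's inequality for $u_1^2,u_2^2,1$. It equals $1$ at the origin and vanishes at the other eight points of $\{-1,0,1\}^2$. Put $u_j=x_j^2-2$ and
$$P(x)=x_1^2\,\mathcal R(x_1^2-2,x_2^2-2).$$
This polynomial is even, has degree $14$ and vanishes at $0$. Moreover, $P\ge0$ on $\mathbb R^2$ and $P\le0$ on $i\mathbb R^2$.

There are $36$ points with $x_1^2,x_2^2\in\{1,2,3\}$. Let $A_0$ consist of the four with $x_1^2=x_2^2=2$, and let $A_1$ consist of the others.

A real odd polynomial $p$ of degree at most $7$ has the form $x_1f_1(u)+x_2f_2(u)$ with $\deg f_j\le3$. The sum of $p^2$ over the four points $(\pm x_1,\pm x_2)$ is $4(x_1^2f_1^2+x_2^2f_2^2)$. The mixed difference $\Delta_1^2\Delta_2^2$ annihilates cubics, so on the grid $\{-1,0,1\}^2$
$$f_j(0)=\tfrac12\sum_{\text{edge midpoints}}f_j-\tfrac14\sum_{\text{corners}}f_j,\qquad\text{whence}\qquad f_j(0)^2\le\tfrac54\sum_{u\ne0}f_j(u)^2 .$$
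It follows that $\sum_{A_0}p^2\le\frac52\sum_{A_1}p^2$.

For polynomials $F$ of degree at most $14$ define
$$L(F)=3\sum_{A_1}F-\sum_{A_0}F+\varepsilon\int_{[0,1]^2}F .$$
Let $\|\cdot\|$ be the Euclidean norm of the coefficients. For a small fixed $\varepsilon>0$ and all $p$ as above,
$$L(p^2)\ge c\|p\|^2,\qquad L(P)=-8+\varepsilon\int_{[0,1]^2}P<0 .$$
Extend $L$ to power series by discarding the terms of degree above $14$. Then $Q(t)=L(1-\cos\langle t,\cdot\rangle)$ is an even polynomial with $Q(0)=0$.

*Step 2: a covariance-like exponent.* Let $\gamma=\beta/(\beta-1)\in(1,2)$. For $R\ge1$ define
$$\psi_*(t)=\int_{S^1}\int_0^\infty\big(\cosh\langle t,\rho v\rangle-\cos\langle t,\rho v\rangle\big)e^{-\rho^\gamma}d\rho\,dv,\qquad\psi_1(t)=Q(t)+R^{-17}\psi_*(Rt).$$

Given $a_j$ and $c_j$, put $F(z)=\sum_jc_j\sin\langle a_j,z\rangle$. Let $F_k$ be its homogeneous Taylor components, and set $p=F_1+F_3+F_5+F_7$ and $r=F_9+F_{11}+F_{13}$. Then

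$$\sum_{j,k}c_jc_kT_Q(a_j,a_k)=L(F^2)=L(p^2)+2L(pr)\ge c\|p\|^2-C\|p\|\|r\|\ge-C_1\|r\|^2.\tag{5.1}$$

The function $f_v(\zeta)=F(R\zeta v)$ has Taylor coefficients $R^kF_k(v)$. By Prop. 9,

$$\sum_{j,k}c_jc_kT_{\psi_*}(Ra_j,Ra_k)=\frac12\int_{S^1}\|f_v\|_\gamma^2\,dv\ge c\sum_{k=9,11,13}R^{2k}\int_{S^1}F_k(v)^2dv\ge c_2R^{18}\|r\|^2.\tag{5.2}$$

The constants $C_1,c_2$ depend on neither $F$ nor $R$. By (5.1) and (5.2), $\psi_1$ is covariance-like once $R\ge C_1/c_2$.

*Step 3: an obstruction to representability.* For smooth $\phi$ let $\ell_0(\phi)=-\big(P(-i\partial)\phi\big)(0)$. Then $\ell_0(1-\cos\langle\cdot,z\rangle)=P(z)$ for $z\in\mathbb C^2$, and $\ell_0(Q)=L(P)$. Since $\deg P=14$,
$$\ell_0(\psi_1)=L(P)+O(R^{-3}).$$
Fix $R$ so large that this is negative and $\psi_1$ is covariance-like.

Let $\chi$ be an even smooth probability density supported in a small ball, and put $\ell(\phi)=\ell_0(\phi*\chi*\chi)$. If the ball is small enough, $\ell(\psi_1)<0$. The functional $\ell$ is integration against a smooth compactly supported function.

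The Fourier transform $\hat\chi$ is real on $\mathbb R^2\cup i\mathbb R^2$. So for real $x$ and $y$,
$$\ell(1-\cos\langle\cdot,x\rangle)=P(x)\hat\chi(x)^2\ge0,\qquad\ell(\cosh\langle\cdot,y\rangle-1)=-P(iy)\hat\chi(iy)^2\ge0 .$$
Replacing $x$ by $\delta x$, dividing by $\delta^2$ and letting $\delta\to0$ also gives $\ell(\langle\cdot,x\rangle^2)\ge0$. By Fubini's theorem, $\ell$ is non-negative on every representable exponent.

*Step 4: a probability distribution.* By Young's inequality, $\psi_1$ and each of its derivatives are $O(e^{C|t|^\beta})$. The part of the integral defining $\psi_*$ with $2\le\rho\le3$ and $\langle t,v\rangle\ge|t|/2$ shows that $\psi_1(t)\ge ce^{|t|}-C$. Hence $e^{-\psi_1}$ is a Schwartz function. It is the Fourier transform of a real even Schwartz function with integral one.

Apply Prop. 11 with $K=\{0\}$. For every $\eta>0$ it gives a vector $V\in\mathcal D$ with all moments and with exponent
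$$\psi(t)=\psi_1(t)+\int(1-\cos\langle t,x\rangle)\,n(x)\,dx,\qquad0\le n\le\eta .$$
This exponent is covariance-like and has the stated growth. For small $\eta$,
$$\ell(\psi)\le\ell(\psi_1)+\eta\int_{\mathbb R^2}P\hat\chi^2<0,$$
so it is not representable. ∎

In particular, the power $2$ in Prop. 2b) is optimal for every $d\ge2$.

## 6 Conclusions

For distributions with all exponential moments, and for all Gaussian mixtures, the symmetric codifference is a covariance exactly in the infinitely divisible case. For exponential tails the class is larger. It is described by imaginary jumps, whose size multiplied by the decay rate of the tails is at most $\pi/2$. With no exponential moment and $d\ge2$, even imaginary jumps do not account for all examples.

We have determined which measures $\mu$ occur, but not which full triples $(\Sigma,\nu,\mu)$ define a probability distribution. In particular, we do not know how small $\nu$ can be for given $\Sigma$ and $\mu$.

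# Appendices

## A Spectral representation of the codifference

Here we prove Prop. 2b). It is an analogue, for odd kernels and central symmetry, of the representation in [7, Ch. II].

We use the following form of Nelson's theorem [16, 17]. Suppose that finitely many symmetric operators commute on a common dense invariant domain, and that every vector of this domain is analytic for each of them. Then their closures are self-adjoint and have a joint spectral measure.

*The Hilbert space.* Fix $c$ with $\psi(t)\le Ce^{c|t|^2}$. Let $H$ be the Hilbert space generated by vectors $u_a$, $a\in\mathbb R^d$, with scalar products $(u_a,u_b)=T_\psi(a,b)$. The map $a\mapsto u_a$ is continuous and odd. Since $\|u_a\|^2=\psi(2a)/2$, we have $\|u_a\|\le Ce^{2c|a|^2}$.

Let $\mathcal G$ be the space of entire functions $f$, real on $\mathbb R^d$, which for some $A=A(f)$ satisfy
$$|f(a+\zeta)|\le A\exp(-3c|a|^2+A|\zeta|^2),\qquad a\in\mathbb R^d,\ \zeta\in\mathbb C^d .$$
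It is closed under derivatives and real translations, and it contains all sufficiently narrow isotropic Gaussian densities. Put $u(f)=\int f(a)u_a\,da$. When Gaussian densities $f$ concentrate at $a$, we have $u(f)\to u_a$. So the vectors $u(f)$ span a dense subspace. From now on $H$ and this subspace are complexified.

*The operators.* With $\check g(a)=g(-a)$,
$$(u(f),u(g))=\tfrac12\int\psi\,(f*g-f*\check g).$$
A second-order derivative can be moved from $f$ to $g$ in this expression. Hence $M_{jk}u(f)=-u(\partial_j\partial_kf)$ gives well-defined, symmetric, commuting operators.

Cauchy's estimate on a polydisc of radius $\sqrt m$ shows that, for $|\alpha|=2m$,

$$|\partial^\alpha f(a)|\le(2m)!\,m^{-m}Ae^{Adm}e^{-3c|a|^2}\le C_f^{m+1}m!\,e^{-3c|a|^2}.\tag{A.1}$$

So every $u(f)$ is an analytic vector. The operators $M_{jk}$ therefore have a joint spectral measure $\Pi$ on the space of real symmetric matrices.

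All $2\times2$ minors of $(M_{jk})$ vanish on the dense domain, so $\Pi$ is carried by matrices of rank at most one. These are the matrices $zz^T$ with
$$z\in Z=(\mathbb R^d\cup i\mathbb R^d)/\pm .$$
We regard $\Pi$ as a measure on $Z$.

By (A.1), the series
$$\tfrac12\big(f(\cdot+h)+f(\cdot-h)\big)=\sum_{m\ge0}\frac{\langle h,\partial\rangle^{2m}f}{(2m)!}$$
can be integrated term by term against $u_a$. Apply $\Pi(B)$ for a bounded Borel set $B\subset Z$, and let $f$ concentrate at $a$. This gives

$$\tfrac12\Pi(B)(u_{a+h}+u_{a-h})=\Big(\int_B\cos\langle h,z\rangle\,d\Pi\Big)u_a.\tag{A.2}$$

*The jump measure.* The operator $S_{ab}=\int_B\sin\langle a,z\rangle\sin\langle b,z\rangle\,d\Pi$ is bounded and self-adjoint, because its integrand is real. By (A.2) and the oddness of $u$,
$$S_{ab}u_h=\tfrac14\Pi(B)\big(u_{a+b-h}+u_{a-b+h}+u_{-a+b+h}-u_{a+b+h}\big).$$
This is symmetric in $a,b,h$. Therefore
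$$(S_{bb}u_a,u_a)=(S_{ab}u_b,u_a)=(u_b,S_{ab}u_a)=(u_b,S_{aa}u_b).$$
Let $m_a(B)=\|\Pi(B)u_a\|^2$. Since $B$ is arbitrary, taking total variations gives
$$|\sin\langle b,z\rangle|^2\,m_a(dz)=|\sin\langle a,z\rangle|^2\,m_b(dz).$$

Partition $Z\setminus\{0\}$ into countably many Borel sets $Z_k$, with $\sin\langle b_k,z\rangle\ne0$ on $Z_k$ for some $b_k\in\mathbb Q^d$. Define $\sigma=|\sin\langle b_k,z\rangle|^{-2}m_{b_k}$ on $Z_k$. Then $m_a=|\sin\langle a,z\rangle|^2\sigma$ on $Z\setminus\{0\}$ for every $a$.

For $B=\{0\}$, equation (A.2) says that the continuous odd map $a\mapsto\Pi(\{0\})u_a$ satisfies Jensen's equation. It is therefore linear, and $m_a(\{0\})=\langle a,\Sigma a\rangle$ for a positive semidefinite $\Sigma$. Altogether,
$$\psi(2a)=2\|u_a\|^2=2\langle a,\Sigma a\rangle+2\int|\sin\langle a,z\rangle|^2\,\sigma(dz).$$

Let $\nu$ and $\mu$ be the symmetric lifts of the parts of $\sigma$ on real and imaginary vectors. The last formula is then (2.1). Averaging $\int(1-\cos\langle t,x\rangle)\,d\nu\le\psi(t)$ over $|t|\le1$ gives the integrability condition for $\nu$. The condition for $\mu$ follows from $G_\mu(t)\le\psi(t)<\infty$ for all $t$. ∎

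## B Making a signed density positive

Ruzsa and Székely [10] showed that a signed density with positive integral can be made non-negative by convolution, and Mattner [11] refined this to control moments. We need the convolving distribution to be compound Poisson, with a small jump density and prescribed exponential moments.

**Proposition 11** (Adding real jumps). *Let $K\subset\mathbb R^d$ be compact, convex and symmetric, possibly $\{0\}$, and put $h_K(x)=\max_{\xi\in K}\langle\xi,x\rangle$. Let $g$ be continuous, real and even, with $\int g=1$. Assume that $ge^{h_K}$ decays faster than any power and that*
$$\Lambda(\xi)=\int g(x)e^{\langle\xi,x\rangle}dx>0,\qquad\xi\in K.$$
*Then for every $\eta>0$ there is an even, rapidly decreasing function $n$ with $0\le n\le\eta$ such that*

$$\hat g(t)\exp\Big(-\int(1-\cos\langle t,x\rangle)\,n(x)\,dx\Big)\tag{B.1}$$

*is the characteristic function of a vector $V$ with a positive density, all moments, and $K_V=K$.*

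*Proof.* We first build a weight. Let $\omega(r)=\sum_{k\ge1}\ln(1+r/r_k)$, where $r_k\ge2^k$ grow so fast that
$$|g(x)|\le C_0\,e^{-h_K(x)-2\omega(|x|)}.$$
Such $r_k$ can be chosen inductively. Indeed, multiplying a bounded rapidly decreasing function by $(1+|x|/r_k)^2$ keeps it rapidly decreasing, and for large $r_k$ raises its supremum by at most $2^{-k}$. The function $\omega$ is increasing, subadditive, $1$-Lipschitz and $o(r)$, and $e^{-\omega}$ decays faster than any power.

Convolve $h_K$ with an even, smooth, compactly supported probability density and subtract the value at zero. The result $h$ is even and convex, has a bounded Hessian, and satisfies $\nabla h\in K$. Also $h\ge0$ and $h_K-C\le h\le h_K$. For $R\ge1$ put
$$q(x)=\exp\big(-Rh(x/R)-\omega(|x|/R)\big).$$
Then $0<q\le1$ and $|g|\le C_0q$. Uniformly in $x$,

$$\frac{q(x-z)}{q(x)}=\exp\Big(\langle\nabla h(x/R),z\rangle+O\Big(\frac{|z|+|z|^2}{R}\Big)\Big),\qquad\frac{q(x-z)}{q(x)}\le e^{h_K(z)+\omega(|z|)}.\tag{B.2}$$

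By dominated convergence, $(g*q)(x)/q(x)-\Lambda(\nabla h(x/R))\to0$ uniformly in $x$ as $R\to\infty$. So for large $R$,
$$g*q\ge\delta q,\qquad\delta=\tfrac12\min_K\Lambda>0 .$$

Next, $q\to1$ locally uniformly as $R\to\infty$. By (B.2), for every ball $B$ centred at zero,
$$\liminf_{R\to\infty}\,\inf_x\frac{(q*q)(x)}{q(x)}\ge\inf_{\xi\in K}\int_Be^{\langle\xi,z\rangle}dz\ge\operatorname{vol}B .$$
The left side is therefore infinite. Fix $R$ so large that, in addition, $\frac12\eta^2\delta\,(q*q)\ge C_0q$.

Set $n=\eta q$. The function with Fourier transform (B.1) is
$$p=e^{-\int n}\Big(g+g*n+\tfrac12\,g*n*n+\sum_{k\ge3}\frac{g*n^{*k}}{k!}\Big).$$
Every term after the first is non-negative, because $g*n\ge0$. The third term is at least $C_0q\ge|g|$, and the second is at least $\eta\delta q$. Hence $p\ge cq>0$. Evaluating (B.1) at zero gives $\int p=1$.

Both $|g|e^{h_K}$ and $ne^{h_K}$ decay faster than any power. So $p$ has all moments and $K\subset K_V$. If $\xi\notin K$, then $\langle\xi,x\rangle-h_K(x)\ge c|x|$ on some open cone. Since $p(x)\ge ce^{-h_K(x)-\omega(|x|)}$ and $\omega(r)=o(r)$, it follows that $\xi\notin K_V$. ∎
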